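# WHEN THE REGRESSION FUNCTION IDENTIFIES A SOFT DECISION TREE: UNKNOWN GATES AND LOGISTIC GATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reading the splits of a soft decision tree as sources of heterogeneity presumes that the data determine the tree. We prove a nonparametric identification theorem for trees of any size and shape, whose gates and experts are unknown continuous functions of unknown subspaces of the covariates. Suppose that no subspace contains another and that no node function satisfies an algebraic addition law. Among such trees, the regression function on any open set determines the shape, the subspaces and the node functions on that set, up to exchanging children. Probit, cauchit, complementary log-log and generic continuous functions have no addition law. The logistic function has one, so we treat it separately. Given nonzero gate weights, with no parent and child equal up to sign, almost all intercepts and leaf values give a tree that is the unique smallest logistic tree for its output. For these trees, with bounded covariates of fixed dimension and sub-Gaussian errors, we prove the oracle property of the adaptive derivative penalty without bounding the parameters.

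## 1 Introduction and Motivation

A soft decision tree describes a heterogeneous population by a sequence of random binary splits. Consider the case of one split:

$$E(Y\mid X=x)=u(x)h_1(x)+(1-u(x))h_0(x). \tag{1}$$

The gate $u$ is the probability of belonging to group 1, and the experts $h_1,h_0$ are the mean outcomes in the two groups. Deeper trees repeat the construction. Wang [2019] proposes to fit such trees with a penalty on partial derivatives, in order to sort covariates into heterogeneous factors, confounders and instruments. The asymptotic claims made there rest on a local form of identifiability, which is not established.

Two problems stand in the way. First, group membership is not observed. Least squares sees only the left side of (1), so a single function has to reveal every gate, every expert and their arrangement. This is most demanding when the tree has many more nodes than there are covariates, because the nodes cannot then be varied one at a time.

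Second, the form of the gates is rarely known. An argument that depends on it leaves open whether another form would fit equally well with different splits.

We address both problems in three steps.

1. We let every node be an unknown function of an unknown subspace. If no subspace contains another and no node has an algebraic addition law, the regression function identifies the tree (Result 1). For single-index nodes, two covariates suffice for any number of nodes.
2. We prove identification and stability within the class of logistic trees, for almost all intercepts and leaf values, when no parent and child have the same weights up to sign (Result 3).
3. For those logistic trees we obtain consistent recovery of the shape, asymptotic normality and the oracle property in fixed dimension (Result 4).

## 2 Related Work

Soft decision trees are the binary hierarchical mixtures of experts of Jordan and Jacobs [1994]. Frosst and Hinton [2017] advocate them as interpretable models. Much of the identification theory starts from the conditional density and a parametric family of components. Jiang and Tanner [1999] treat one level, Jiang and Tanner [2000] study the likelihood of hierarchical models, and Nguyen et al. [2024] treat two-level Gaussian models.

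The closest work on the regression function is Nguyen, Ho and Rinaldo [2024, 2025]. They study softmax gates with one or two levels and parametric experts. Their polynomial rates use a linear independence condition on the experts, which constant leaves do not satisfy.

Nonparametric results for mixtures, such as Hall and Zhou [2003] and Henry, Kitamura and Salanié [2014], use the distribution of the outcome. For conditional means, uniqueness is known for sums of ridge functions [Buhmann and Pinkus, 1999; Yuan, 2011] and for networks with a known activation [Sussmann, 1992; Fefferman, 1994; Vlačić and Bölcskei, 2021]. A tree multiplies its unknown functions, so the linear differencing used for sums does not isolate them.

Our main contribution is identification from the conditional mean with unknown gates and arbitrary depth. We know of no earlier result of this kind. Several tools are borrowed. Counting degrees of freedom to exclude a superposition goes back to Hilbert [1902]. Recovering a formula from its mixed partial derivatives is familiar for read-once polynomials [Shpilka and Volkovich, 2014]. The use of complex poles follows Fefferman [1994], and the Hankel determinant in Appendix 3 comes from Prony's method. The derivative penalty is due to Rosasco et al. [2013], and the adaptive weights to Zou [2006].

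Section 3 treats unknown gates, Section 4 logistic gates and Section 5 variable selection. All proofs are in the appendices.

## 3 Soft Decision Trees with Unknown Gates

### 3.1 The Model

Take a finite rooted tree in which each internal node $v$ has two children, $v+$ and $v-$. Every node carries a linear subspace $W_v\subseteq\mathbb R^p$ and a continuous function $u_v(x)$ that depends only on the projection of $x$ onto $W_v$. Internal nodes are gates and leaves are experts. Define

$$f_v=u_v\ \text{ at a leaf},\qquad f_v=u_vf_{v+}+(1-u_v)f_{v-}\ \text{ at a gate}. \tag{2}$$

The output $f_T$ of the tree $T$ is $f_v$ at the root. If $W_v$ is a line, the node is a single-index function. If $W_v$ is a coordinate subspace, the node is a function of a subset of the covariates.

A **flip** exchanges the children of a gate and replaces $u_v$ by $1-u_v$. It does not change the output.

A leaf with $W_v=\{0\}$ is a constant leaf. We regard a gate with two constant leaves as the single expert $\mu_-+(\mu_+-\mu_-)u_v$.

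### 3.2 Functions without an Addition Law

**Definition:** a continuous function $g:\mathbb R^r\to\mathbb R$ is **free** if, for all $q,M\ge1$ and all nonzero $\eta_1,\dots,\eta_q\in\mathbb R^r$, the $M^q$ functions

$$(y,t)\mapsto g\big(y+t_{1,k_1}\eta_1+\dots+t_{q,k_q}\eta_q\big),\qquad k\in\{1,\dots,M\}^q, \tag{3}$$

satisfy no nontrivial polynomial identity on any nonempty open subset of $\mathbb R^r\times\mathbb R^{qM}$.

We call such an identity an addition law. For example, the exponential satisfies
$$g(y+a+b)\,g(y+a'+b')=g(y+a+b')\,g(y+a'+b).$$
Polynomials and the logistic function also have addition laws. Freeness is preserved by invertible affine changes of the argument or of the value.

**Proposition 1:** the normal distribution function $\Phi$, the Cauchy distribution function and $1-\exp(-e^y)$ are free. For every $r\ge1$, the free functions form a residual subset of $C(\mathbb R^r)$ under locally uniform convergence.

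### 3.3 Identification

Call a tree **regular** if:

- 1 every $W_v$ is nonzero, and $W_v\not\subseteq W_a$ for distinct nodes $v,a$;
- 2 every $u_v$ is free as a function on $W_v$.

For single-index nodes, condition 1 says that no two indices are parallel.

**Result 1:** let $T$ be regular, and let $T'$ be a tree with $f_{T'}=f_T$ on a nonempty open set $\Omega$. Assume one of the following:

- (a) $T'$ is also regular.
- (b) All subspaces of $T$ have the same dimension $r$, and those of $T'$ have dimension at most $r$. Not counting constant leaves, $T'$ has at most as many nodes as $T$.

Then, after flips, $T'$ has the same shape as $T$, and at every node
$$W'_v=W_v,\qquad u'_v=u_v\ \text{ on }\Omega.$$

No differentiability, monotonicity or large support is assumed. In case (a) the two sizes are unrestricted. In case (b) the competing node functions are arbitrary continuous functions.

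Neither regularity condition can simply be dropped. If the experts in (1) share a subspace, then
$$uh_1+(1-u)h_0=\tfrac u2(2h_1-h_0)+\left(1-\tfrac u2\right)h_0 .$$
If addition laws are allowed, a split can vanish although its three indices are pairwise nonparallel. With $\sigma(z)=1/(1+e^{-z})$,
$$\sigma(x_1)e^{x_2-x_1}+(1-\sigma(x_1))e^{x_2+x_1}=e^{x_2}.$$

### 3.4 Consequences

**Probit trees.** Take a complete tree with gates $\Phi(w_v\cdot x+b_v)$, pairwise nonparallel nonzero weights, and constant leaves that differ between siblings. It is regular once its bottom gates are regarded as experts. By case (b), any constant-leaf tree with the same output and no more gates, each a continuous single-index function, has the same shape and split directions. These features therefore do not depend on knowing that the link is probit.

**Unobserved treatment.** Let $D$ be a binary treatment with propensity score $e$, and suppose $E(Y(d)\mid X,D)=m_d(X)$. Then $E(Y\mid X)=em_1+(1-e)m_0$. Among models in which this three-node tree is regular, the law of $(X,Y)$ determines $e,m_1,m_0$ on the interior of the support of $X$, up to exchanging the two arms. The treatment itself need not be observed.

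Identification also gives consistent estimation.

**Result 2:** let $(X_i,Y_i)$ be i.i.d. with $EY^2<\infty$. Suppose that $X$ is bounded and its support contains a nonempty open set $\Omega$. Let $E(Y\mid X)=f_T(X)$, where $T$ is regular with $N$ nodes, all subspaces have dimension $r$, and all node functions are $L$-Lipschitz and bounded by $L$.

Let $\hat T$ minimize squared error over trees with at most $N$ nodes, subspaces of dimension at most $r$, and the same bounds. With probability tending to one, $\hat T$ has the shape of $T$ after flips. Its subspaces are consistent, and its node functions are uniformly consistent on $\Omega$.

## 4 Logistic Soft Decision Trees

A logistic tree has gates $\sigma_v=\sigma(z_v)$, where $z_v=w_v\cdot x+b_v$, and constant leaves $\mu_s$. From here on we keep bottom gates separate from their leaves, and write $\theta=(w,b,\mu)$. The output is

$$f_\theta=\sum_s\mu_s\alpha_s,$$

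where $\alpha_s$ is the product of the factors $\sigma(\pm z_v)$ along the path to $s$.

The addition law of $\sigma$ produces real coincidences. For $c\ne0$,

$$\sigma(z)\sigma(z+c)=\frac{e^c\sigma(z)-\sigma(z+c)}{e^c-1}. \tag{4}$$

Thus a two-gate tree with equal weights and different intercepts can be rewritten with its gates in the opposite order. Nonparallel gates can also cancel:

$$\sigma(y+z)\big[\sigma(z)\sigma(y)+\sigma(-z)\sigma(y+2z)\big]=\sigma(y)\sigma(y+2z). \tag{5}$$

The left side has four gates and the right side has two. These identities explain the weight condition and the exceptional set in the next result.

**Result 3:** fix $p\ge1$, a shape with $m\ge1$ gates, and nonzero weights such that $w_v\ne\pm w_a$ whenever $a$ is the parent of $v$. For almost every $b$, and then almost every $\mu$, the tree $T$ with parameter $\theta_0=(w,b,\mu)$ and output $f$ has the following properties on every open ball $O$.

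- 1 **Uniqueness.** A logistic tree with at most $m$ gates and output $f$ on $O$ equals $T$ after flips.
- 2 **Stability.** For every $\delta>0$ there is $\eta>0$ with this property. If a logistic tree with at most $m$ gates has output $g$ and $\int_O\min(1,|g-f|)\,dx<\eta$, then after flips it has the shape of $T$ and $|\theta-\theta_0|<\delta$.
- 3 **Nonsingularity.** The coordinates of $\dot f=\partial f_\theta/\partial\theta|_{\theta_0}$ are linearly independent functions on $O$.

The weights need not be generic. They may be sparse or axis-aligned, and $p=1$ is allowed. Part 2 puts no bound on the competing parameters, so it also excludes imitation of $f$ by limits with hard splits or diverging leaves.

## 5 Variable Selection via Soft Decision Tree

Let $(X_i,Y_i)$ be i.i.d. with $Y=f(X)+\varepsilon$, where $f$ is as in Result 3. Assume:

- 1 $p$ is fixed, $X$ is bounded, and its law dominates a positive multiple of Lebesgue measure on some ball;
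- 2 $E(\varepsilon\mid X)=0$ and $E(e^{t\varepsilon}\mid X)\le e^{s^2t^2/2}$ for some $s$ and all $t$;
- 3 a fixed upper bound $\bar m\ge m$ is known.

Let $\mathcal T_k$ be the logistic trees with at most $k$ gates, of any shape and with unrestricted parameters. Write $\|\cdot\|_n$ for the empirical $L_2$ norm, and put $L_n(g)=\|Y-g\|_n^2$.

Choose $\hat m\le\bar m$ to minimize $\inf_{\mathcal T_k}L_n+k\rho_n$ over $k$. Let $\hat f$ minimize $L_n$ over $\mathcal T_{\hat m}$. Finally, let $\tilde f$ minimize over $\mathcal T_{\hat m}$ the criterion of Wang [2019],

$$L_n(g)+\lambda_n\sum_{j=1}^p\frac{\|\partial_jg\|_n}{\|\partial_j\hat f\|_n^\gamma}, \tag{6}$$

where $\gamma>0$, $0/0=0$, and $c/0=\infty$ for $c>0$.

Let $A$ be the set of covariates on which $f$ depends. Put $J=E\dot f\dot f^T$ and $\Sigma=E\varepsilon^2\dot f\dot f^T$. A subscript $A$ deletes the weights of covariates outside $A$.

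**Result 4:** suppose that
$$\rho_n\to0,\qquad n\rho_n/\log n\to\infty,\qquad \sqrt n\,\lambda_n\to0,\qquad n^{(1+\gamma)/2}\lambda_n\to\infty .$$
With probability tending to one, both minimizers exist and have the shape of $T$ after flips. Their parameters $\hat\theta,\tilde\theta$ satisfy:

- 1 $\sqrt n(\hat\theta-\theta_0)\to_d N(0,J^{-1}\Sigma J^{-1})$.
- 2 With probability tending to one, the gates of $\tilde f$ use exactly the covariates in $A$.
- 3 $\sqrt n(\tilde\theta_A-\theta_{0,A})\to_d N(0,J_A^{-1}\Sigma_AJ_A^{-1})$.

Pointwise normality of $\tilde f(x)$ follows by the delta method.

Suppose the propensity score and both outcome regressions satisfy these assumptions, and the propensity score is bounded away from 0 and 1. Apply Result 4 to the treatment and, within each arm, to the outcome. This consistently recovers the covariates entering both treatment and outcome, the outcome only, and the treatment only. These are the sets $C$, $H$ and $V$ of Wang [2019].

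## 6 Conclusions

The conditional mean identifies a regular soft decision tree of any depth, even when its gates and experts have unknown form. Logistic trees fall outside that theorem because of their addition law. Under the conditions of Result 3 they are identified within the logistic class, and the derivative penalty has the oracle property.

We have not shown that a logistic tree is identified against competitors with arbitrary gates. Result 2 gives no rate. Our estimators are global minimizers, and we make no claim about the cost of computing them.

## References

M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

M. D. Buhmann and A. Pinkus. Identifying linear combinations of ridge functions. *Advances in Applied Mathematics*, 22:103–118, 1999.

C. Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 10:507–555, 1994.

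N. Frosst and G. Hinton. Distilling a neural network into a soft decision tree. arXiv:1711.09784, 2017.

P. Hall and X.-H. Zhou. Nonparametric estimation of component distributions in a multivariate mixture. *Annals of Statistics*, 31:201–224, 2003.

M. Henry, Y. Kitamura, and B. Salanié. Partial identification of finite mixtures in econometric models. *Quantitative Economics*, 5:123–144, 2014.

D. Hilbert. Mathematical problems. *Bulletin of the American Mathematical Society*, 8:437–479, 1902.

W. Jiang and M. A. Tanner. On the identifiability of mixtures-of-experts. *Neural Networks*, 12:1253–1258, 1999.

W. Jiang and M. A. Tanner. On the asymptotic normality of hierarchical mixtures-of-experts for generalized linear models. *IEEE Transactions on Information Theory*, 46:1005–1013, 2000.

M. I. Jordan and R. A. Jacobs. Hierarchical mixtures of experts and the EM algorithm. *Neural Computation*, 6:181–214, 1994.

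M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *Journal of Computer and System Sciences*, 54:169–176, 1997.

H. Nguyen, X. Han, C. Harris, S. Saria, and N. Ho. On expert estimation in hierarchical mixture of experts: Beyond softmax gating functions. arXiv:2410.02935, 2024.

H. Nguyen, N. Ho, and A. Rinaldo. On least square estimation in softmax gating mixture of experts. arXiv:2402.02952, 2024.

H. Nguyen, N. Ho, and A. Rinaldo. Convergence rates for softmax gating mixture of experts. arXiv:2503.03213, 2025.

A. Ostrowski. Sur les relations algébriques entre les intégrales indéfinies. *Acta Mathematica*, 78:315–318, 1946.

L. Rosasco, S. Villa, S. Mosci, M. Santoro, and A. Verri. Nonparametric sparsity and regularization. *Journal of Machine Learning Research*, 14:1665–1714, 2013.

A. Shpilka and I. Volkovich. On reconstruction and testing of read-once formulas. *Theory of Computing*, 10:465–514, 2014.

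H. J. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks*, 5:589–593, 1992.

V. Vlačić and H. Bölcskei. Affine symmetries and neural network identifiability. *Advances in Mathematics*, 376:107485, 2021.

R. Wang. Identifying heterogeneous and confounding effect via $L_1$-regularized soft decision tree. Manuscript, University of California, Riverside, 2019.

M. Yuan. On the identifiability of additive index models. *Statistica Sinica*, 21:1901–1911, 2011.

H. Zou. The adaptive lasso and its oracle properties. *Journal of the American Statistical Association*, 101:1418–1429, 2006.

## Appendix 1: Proof for Proposition 1

Put $s_k=\sum_jt_{j,k_j}\eta_j$. For almost every $t$ these shifts are distinct. It suffices to show that, for almost every $t$, the functions $y\mapsto g(y+s_k)$ are algebraically independent on every open set. The functions in the first three cases below are analytic, so a local identity continues analytically.

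**Complementary log-log.** The numbers $e^{s_k}$ are distinct monomials in the variables $e^{t_{j,l}\eta_j}$. They are therefore linearly independent over $\mathbb Q$ for almost every $t$. With $\zeta=e^y$, distinct monomials in the functions $\exp(-e^{s_k}\zeta)$ are then exponentials in $\zeta$ with distinct exponents. Such exponentials are linearly independent.

**Cauchy.** Continue the functions $\arctan(y+s_k)$ around the branch point $-s_l+i$. This adds a nonzero constant to the $l$th function and leaves the others unchanged. A polynomial relation would thus vanish on a Cartesian product of infinite sets, and so is zero.

The same proof shows that $P(y)+c\log(1+|y|^2)$ is free on $\mathbb R^r$, for every polynomial $P$ and $c\ne0$. Restrict to a line with unit direction $e$ such that the numbers $e\cdot s_k$ are distinct. The branch points of different translates then have different real parts.

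**Probit.** We use the theorem of Ostrowski [1946]. Let $K$ be a differential field of meromorphic functions containing $\mathbb C$. If finitely many functions with derivatives in $K$ are algebraically dependent over $K$, then a nontrivial $\mathbb C$-linear combination of them lies in $K$.

Take $K$ generated by $y$ and the functions $e^{-(y+s_k)^2/2}$. Dependence would put a nontrivial sum $\sum_kc_k\Phi(y+s_k)$ in $K$. As $y\to-\infty$, this sum equals its term with the largest shift, up to an exponentially small relative error.

Every nonzero element of $K$ is a ratio of finite sums of terms $P(y)e^{Q(y)}$, with polynomials $P,Q$ and $Q$ real. Keeping the dominant terms, it equals $R(y)e^{Q(y)}$ with $R$ rational, again up to an exponentially small relative error. Since $\Phi(y)/\Phi'(y)\sim|y|^{-1}$, this ratio would differ from a rational function by an exponentially small error. But its asymptotic series
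$$|y|^{-1}(1-y^{-2}+3y^{-4}-15y^{-6}+\cdots)$$
diverges, whereas the expansion of a rational function at infinity converges.

**Generic functions.** Fix $q$, $M$, a degree bound, and a closed rational box of values $(y,t)$ with nonempty interior. Consider the $g$ for which (3) satisfies a relation of that degree on that box, for some unit vectors $\eta_j$ and some coefficient vector of norm one. By compactness of the spheres, this set is closed. It misses the dense family $P+c\log(1+|y|^2)$, so it is nowhere dense. Every function that is not free lies in one of these countably many sets. ∎

## Appendix 2: Proof for Result 1 and Result 2

For a nonzero subspace $W$ and an open set $O$, let $\mathcal R_W(O)$ consist of the functions $R(\varphi_1,\dots,\varphi_q)$ such that:

- each $\varphi_j$ is continuous on $O$ and depends only on the projection onto some subspace $S_j$ with $W\not\subseteq S_j$;
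- $R$ is rational, and its denominator evaluated at $(\varphi_1,\dots,\varphi_q)$ has no zero on $O$.

This is a ring containing the constants. Membership is preserved by restriction and translation.

**Lemma 1:** let $u$ be a free function of the projection onto $W$. If $A,B\in\mathcal R_W(O)$ and $Au+B=0$ on $O$, then $A=B=0$ on $O$.

*Proof.* Suppose $A(x_0)\ne0$. Near $x_0$ we have $u=-B/A=R(\varphi_1,\dots,\varphi_q)$ as above, and we may take $q\ge1$. Since $W\not\subseteq S_j$, there is $\xi_j\perp S_j$ whose projection $\eta_j$ onto $W$ is nonzero.

Take $M>q$. For $x$ near $x_0$ and small $t$, consider the points
$$x_k=x+\sum_{j=1}^qt_{j,k_j}\xi_j,\qquad k\in\{1,\dots,M\}^q.$$
The value $\varphi_j(x_k)$ does not depend on $k_j$. Hence the $M^q$ numbers $u(x_k)$ are obtained by evaluating fixed rational functions at a list of $qM^{q-1}$ numbers.

Since $M^q>qM^{q-1}$, those rational functions are algebraically dependent. Their relation does not depend on $(x,t)$, so it is an addition law for $u$. This contradiction gives $A=0$, and then $B=0$. ∎

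Call a polynomial multi-affine if it has degree at most one in each variable.

**Lemma 2:** let $T$ be regular. Let $G(U;x)$ be multi-affine in $U=(U_v)$, with coefficients in $\bigcap_v\mathcal R_{W_v}(O)$. If $G(u(x);x)=0$ on $O$, then all its coefficients vanish on $O$.

*Proof.* Write $G=U_vG_1+G_0$. By regularity, $u_a\in\mathcal R_{W_v}(O)$ for $a\ne v$. Thus $G_1(u;x)$ and $G_0(u;x)$ lie in this ring, and both vanish by Lemma 1. Induct on the number of variables. ∎

Replacing each $u_v$ in (2) by a variable $U_v$ gives a multi-affine polynomial $F$ with $f_T=F(u)$. Define $F'$ from $T'$ in the same way, keeping constant leaves as constants. By induction on the tree, $\partial_vF\ne0$ for every node of $T$. Lemma 2 shows that $A_v=(\partial_vF)(u)$ is nonzero on a dense open subset of $\Omega$. Write
$$f_T=A_vu_v+A_v^0,\qquad A_v,A_v^0\in\mathcal R_{W_v}(\Omega).$$

**Step 1: the subspaces.** Suppose no subspace of $T'$ contains $W_v$. Then $f_{T'}\in\mathcal R_{W_v}(\Omega)$, and Lemma 1 gives $A_v=0$, a contradiction. So every $W_v$ lies in a subspace of $T'$.

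In case (b), dimensions force equality. The $W_v$ are distinct, so they use up all counted nodes of $T'$.

In case (a), the same argument applies with the trees exchanged. An inclusion $W_v\subseteq W'_j\subseteq W_a$ forces $a=v$, and likewise starting from $T'$.

In both cases we can label the nodes of $T'$, apart from constant leaves, bijectively so that $W'_v=W_v$.

**Step 2: from functions to polynomials.** Write $f_{T'}=B_vu'_v+B_v^0$ with $B_v,B_v^0\in\mathcal R_{W_v}(\Omega)$. If $B_v$ vanished on an open set, Lemma 1 would make $A_v$ vanish there. Hence all $A_v$ and $B_v$ are nonzero on a dense open set $\Omega_0\subseteq\Omega$. On it,

$$u'_v=\lambda_vu_v+\kappa_v,\qquad \lambda_v=\frac{A_v}{B_v}\ne0,\qquad \kappa_v=\frac{A_v^0-B_v^0}{B_v}. \tag{7}$$

Both $\lambda_v$ and $\kappa_v$ belong to $\mathcal R_{W_v}(\Omega_0)$.

Take $\xi\perp W_v$. Translation by $\xi$ changes neither $u_v$ nor $u'_v$. On $\Omega_0\cap(\Omega_0-\xi)$, equation (7) therefore gives
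$$[\lambda_v(x+\xi)-\lambda_v(x)]\,u_v(x)+[\kappa_v(x+\xi)-\kappa_v(x)]=0.$$
By Lemma 1 both brackets vanish. So $\lambda_v$ and $\kappa_v$ depend only on the projection onto $W_v$. They consequently belong to $\mathcal R_{W_a}(\Omega_0)$ for every $a\ne v$ as well.

Lemma 2 now applies to $F'(\lambda U+\kappa)-F(U)$, with products taken coordinatewise. For every $x\in\Omega_0$ we obtain the polynomial identity

$$F(U)=F'\big(\lambda(x)U+\kappa(x)\big). \tag{8}$$

**Step 3: the tree.** Fix $x\in\Omega_0$ and put $U'=\lambda U+\kappa$. We prove by induction on the size of $T$ that (8) forces the shapes to agree and $U'=U$, after flips. If $T$ has one node, then $T'$ is a single expert and the claim is immediate.

Otherwise, join two variables when the corresponding mixed partial derivative of $F$ is a nonzero polynomial. By (8), $F'$ gives the same graph, and all its first partial derivatives are nonzero.

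In either tree, the derivative in $v$ is divisible by $U_a$ or $1-U_a$ for each ancestor $a$ of $v$. It does not involve nodes that are neither ancestors nor descendants of $v$. Thus two nodes are joined exactly when one is an ancestor of the other.

The root $o$ of $T$ is the only node joined to all others, so it is also the root of $T'$. Removing it leaves two connected components, which must be the two subtrees in both trees. After a flip if necessary,
$$U_oF_+(U)+(1-U_o)F_-(U)=U'_oF'_+(U')+(1-U'_o)F'_-(U').$$

Differentiate in a variable of the $+$ subtree and set $U_o=0$. This gives $\kappa_o=0$. Differentiate in a variable of the $-$ subtree and set $U_o=1$. This gives $\lambda_o=1$. Setting $U_o=1$ and $U_o=0$ in the display now gives (8) for the two subtrees, which completes the induction.

The required flips depend only on the labelled shapes, so they are the same for all $x$. Hence $u'_v=u_v$ on $\Omega_0$, and on $\Omega$ by continuity. This proves Result 1. ∎

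**Result 2.** There are finitely many shapes and choices of dimensions. For each, the admissible subspaces and node functions form a compact set under locally uniform convergence, by the Arzelà–Ascoli theorem. The output depends continuously on them, uniformly on the support of $X$. The squared error therefore obeys a uniform law of large numbers, and $\hat T$ converges in probability to the set of population minimizers. Every such minimizer has output $f_T$ on $\Omega$, so Result 1(b) applies to it. ∎

## Appendix 3: Proof for Result 3

### Poles

Outputs of logistic trees are meromorphic on $\mathbb C^p$. Identities that hold on a real ball therefore hold on $\mathbb C^p$. The gate $\sigma_v$ has no zeros, and it has simple poles on
$$P_v=\{x\in\mathbb C^p:e^{z_v(x)}=-1\}.$$
This is the union of the complex hyperplanes $z_v=(2k+1)\pi i$, $k\in\mathbb Z$. The real parts of the points of any one of them fill the splitting hyperplane $\{z_v=0\}\subset\mathbb R^p$.

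For almost every $b$, the splitting hyperplanes are distinct. Then $P_v^\circ=P_v\setminus\bigcup_{a\ne v}P_a$ is dense in $P_v$. Define $\alpha_v$ for a gate in the same way as for a leaf. The residue of $f$ on $P_v^\circ$, in the coordinate $z_v$, is

$$\alpha_v(f_{v+}-f_{v-}). \tag{9}$$

Let $\mathcal L_T$ be the space of outputs as the leaves vary. It is spanned by $1$ and the functions $\alpha_v\sigma_v$. We use three facts.

**(F1)** Consider $c_0+\sum_vc_v\alpha_v\sigma_v$ in a tree with distinct splitting hyperplanes. If $c_v\ne0$ and the coefficients of all descendants of $v$ vanish, the sum has a pole throughout $P_v^\circ$. In particular, $\dim\mathcal L_T=m+1$.

**(F2)** The function $e^{z_a}$, and hence $\sigma_a$, is constant on $P_v^\circ$ if and only if $w_a\in\mathbb Zw_v$. Indeed, $P_v$ is a coset of $\Gamma_v=\{h\in\mathbb C^p:w_v\cdot h\in2\pi i\mathbb Z\}$.

**(F3)** For almost every $b$ the following holds. Let $I$ be a set of gates not containing $v$, let $e_a=\pm1$, and let $n_a$ be integers. If
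$$e^{\sum_an_az_a}\prod_{a\in I}(1+e^{z_a})^{e_a}$$
is constant on $P_v^\circ$, then $w_a\in\mathbb Zw_v$ for all $a\in I$.

To prove (F3), suppose the conclusion fails. Choose $h\in\Gamma_v$ such that the numbers $r_a=e^{w_a\cdot h}$, $a\in I$, are not all 1. Take $x=(\pi i-b_v)w_v/|w_v|^2$ and put $y_a=e^{z_a(x)}$. Comparing $x$ with $x+h$ gives
$$c\prod_{a\in I}\left(\frac{1+r_ay_a}{1+y_a}\right)^{e_a}=1,$$
understood with denominators cleared, where $c\ne0$ does not depend on $b$. This is a nontrivial polynomial equation in the $y_a$. For fixed $b_v$, each $y_a$ is a fixed nonzero multiple of $e^{b_a}$, so the equation holds only on a null set. There are countably many cases, and (F3) follows.

Fix $b$ with distinct splitting hyperplanes and satisfying (F3).

### The space $\mathcal L_T$ determines the shape

Let $\Theta$ be a set of gates closed under taking ancestors. An exit of $\Theta$ is a node outside $\Theta$ whose parent is in $\Theta$. If $\Theta$ is empty, its exit is the root.

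**Lemma 3:** if $\ell$ is an exit, $v\notin\Theta$ is a gate, and $\alpha_\ell\sigma_v\in\mathcal L_T$, then $v=\ell$.

*Proof.* Suppose $v\ne\ell$. Then $v$ has a parent $a$. We show that $w_a=\pm w_v$, contrary to hypothesis. Write

$$\alpha_\ell\sigma_v=c_0+\sum_jc_j\alpha_j\sigma_j. \tag{10}$$

By (F1), $c_j=0$ unless $j=v$ or $j$ is an ancestor of $v$ or of $\ell$. Residues at $v$ give $\alpha_\ell=c_v\alpha_v$ on $P_v^\circ$, so $c_v\ne0$. By (F3),

$$w_j\in\mathbb Zw_v\quad\text{whenever $j$ is an ancestor of exactly one of $\ell$ and $v$.} \tag{11}$$

*Case 1: $a$ is not an ancestor of $\ell$.* The left side of (10) has no pole at $a$. Hence $c_a\pm c_v\sigma_v=0$ on $P_a^\circ$, and (F2) gives $w_v\in\mathbb Zw_a$. Together with (11), this gives $w_a=\pm w_v$.

*Case 2: $a$ is an ancestor of $\ell$.* Now $v$ and $\ell$ lie on opposite sides of $a$. Form a tree whose gates are the ancestors of $v$ and $\ell$, the gate $v$, and a second copy of $v$ placed at $\ell$. Equation (10) says that its output is zero for certain leaf values, with unequal leaves under each copy of $v$. In particular, all its residues vanish.

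Call a function simple if it equals $A+B\sigma_v$ for constants $A$ and $B\ne0$. The output at $\ell$ is simple.

Let $j$ lie strictly between $a$ and $\ell$, and suppose its child towards $\ell$ has simple output. Its other child is a leaf. Vanishing of the residue at $j$ gives $w_v\in\mathbb Zw_j$, so $w_j=\pm w_v$ by (11). By (4), the output at $j$ lies in the span of $1,\sigma_j,\sigma_v$. It has a pole at $v$ and none at $j$, so it is simple.

Moving upwards, both children of $a$ have simple outputs $A_\pm+B_\pm\sigma_v$. The residue at $v$ gives
$$B_+\sigma_a+B_-(1-\sigma_a)=0\quad\text{on }P_v^\circ.$$
Thus $B_+\ne B_-$, and $w_a\in\mathbb Zw_v$ by (F2). The residue at $a$ gives
$$(A_+-A_-)+(B_+-B_-)\sigma_v=0\quad\text{on }P_a^\circ.$$
Thus $w_v\in\mathbb Zw_a$, and again $w_a=\pm w_v$. ∎

### Uniqueness

On each hyperplane of $P_v$, the residue (9) is a linear function of $\mu$. It is nonzero when $\mu$ is the indicator of the leaves under $v+$. So, outside countably many proper subspaces of leaf values, $f$ has a pole along every hyperplane of every $P_v$. Take such a $\mu$.

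Let $T'$ have at most $m$ gates and output $f$. It must have exactly one gate for each of the $m$ splitting hyperplanes. Thus $z'_v=k_vz_v$ for some real $k_v$. The pole at $z_v=\pi i$ forces $k_v$ to be an odd integer.

The shape and gates of $T'$ therefore come from a countable list that does not depend on $\mu$. Exclude also those $\mu$ for which $f$ lies in one of the intersections $\mathcal L_T\cap\mathcal L_{T'}$ that is a proper subspace of $\mathcal L_T$. This is a null set.

For the remaining $\mu$ we have $\mathcal L_T\subseteq\mathcal L_{T'}$, and equality follows from the dimensions. Then $\alpha'_v\sigma'_v\in\mathcal L_T$, so all poles of $\sigma'_v$ lie in $P_v$. Hence $k_v=\pm1$, and after flips the two trees have the same gates.

Suppose the trees agree on an ancestor-closed set $\Theta$, starting with the empty set. If gates remain, $T'$ has a gate $v$ at some exit $\ell$. Then $\alpha_\ell\sigma_v\in\mathcal L_{T'}=\mathcal L_T$, and Lemma 3 places $v$ at the same position in $T$. By induction the shapes agree. The leaves agree by (F1).

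### Stability

It suffices to consider trees with at most $m$ gates whose outputs $f_n$ converge to $f$ almost everywhere on $O$, and to find a subsequence converging to $T$ after flips.

Pass to a subsequence of fixed shape along which each gate parameter either converges, or tends to infinity in norm with a limiting direction. On a smaller ball avoiding the limiting hyperplanes, each divergent $z_{v,n}$ tends to $+\infty$ or $-\infty$. Flip so that it tends to $-\infty$. On this ball,
$$Q_n=\prod_v(1+e^{z_{v,n}})\to Q,$$
where $Q$ is the corresponding product over the limits of the convergent gates.

Each $f_nQ_n$ is a linear combination of at most $R=2^m$ exponentials of linear functions. Any such combination $g$ satisfies

$$\det\big[g(x+(i+j)h)\big]_{i,j=0}^R=0, \tag{12}$$

because each exponential contributes a matrix of rank one. Passing to the limit gives (12) for $g=fQ$ and almost every $(x,h)$ in an open set. By continuation it holds on $\mathbb C^p\times\mathbb C^p$.

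Suppose $Q$ does not vanish identically on some pole hyperplane of $f$. Choose a point $x^*$ on it, in $P_v^\circ$, at which both $Q$ and the residue are nonzero. Choose $h$ so that $x^*+jh$ avoids all poles for $0<|j|\le R$.

At $x=y-Rh$, the determinant (12) is a polynomial of degree $R+1$ in $g(y)$ with leading coefficient $\pm1$. As $y\to x^*$, its other coefficients stay bounded while $|g(y)|\to\infty$. This contradicts (12).

So $Q$ vanishes on every pole hyperplane of $f$. There must then be $m$ convergent gates, whose limits have the splitting hyperplanes of $T$. By (F1) the limiting leaf weights are linearly independent. Evaluate at $m+1$ points of convergence at which their matrix is invertible. This shows that the leaves converge as well. The limiting tree has output $f$, so it is a flip of $T$.

### Nonsingularity

A linear relation among the coordinates of $\dot f$ has the form
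$$\sum_vl_v(x)\,\alpha_v(f_{v+}-f_{v-})\,\sigma_v(1-\sigma_v)+\sum_sc_s\alpha_s=0,$$
with real affine functions $l_v$. Only the $v$th term can have a double pole on $P_v^\circ$. The residue (9) is not identically zero on the hyperplane $z_v=\pi i$, so $l_v$ vanishes there. Hence $l_v$ is a multiple of $z_v-\pi i$. Its coefficients are real and $w_v\ne0$, so $l_v=0$. Then all $c_s$ vanish by (F1). ∎

## Appendix 4: Proof for Result 4

**Localization.** A class computed from finitely many real parameters by a bounded number of arithmetic operations, exponentials and comparisons has finite pseudo-dimension [Karpinski and Macintyre, 1997; Anthony and Bartlett, 1999, Chapter 8]. This applies to the functions $c(g-f)$ and $\min(1,|g-f|)$, with $c\in\mathbb R$ and $g\in\mathcal T_{\bar m}$.

A function $h=c(g-f)$ with $\|h\|_n=1$ has sample values bounded by $\sqrt n$. Round them down to multiples of $n^{-1/2}$. By Sauer's lemma, applied to the $O(n^2)$ pairs of sample points and thresholds, there are only polynomially many rounded vectors. Each has empirical norm at most 2.

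Rounding changes $\langle\varepsilon,h\rangle_n$ by at most $n^{-1/2}\|\varepsilon\|_n$. A sub-Gaussian union bound, conditional on the covariates, gives $\sup_h|\langle\varepsilon,h\rangle_n|=O_p(\sqrt{\log n/n})$. Therefore, uniformly over $\mathcal T_{\bar m}$,

$$L_n(g)-L_n(f)\ge\tfrac12\|g-f\|_n^2-O_p(\log n/n). \tag{13}$$

The uniform law of large numbers also gives $E\min(1,|g-f|)\le\|g-f\|_n+o_p(1)$ uniformly.

Combine these bounds with the stability in Result 3. For every $\delta>0$ there is $c>0$ such that, with probability tending to one, every tree in $\mathcal T_m$ with $L_n(g)<L_n(f)+c$ has the shape of $T$ after flips and satisfies $|\theta-\theta_0|<\delta$.

Since $\rho_n\to0$, this excludes $\hat m<m$. Inequality (13) and $n\rho_n/\log n\to\infty$ exclude $\hat m>m$. Minimization of $L_n$ is thus confined to a compact neighbourhood of $\theta_0$, so $\hat\theta$ exists and is consistent.

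**Least squares.** By Result 3, $J$ is positive definite. The Hessian of $L_n$ converges uniformly near $\theta_0$ to a continuous function whose value at $\theta_0$ is $2J$. Also $\sqrt n\nabla L_n(\theta_0)\to_dN(0,4\Sigma)$. Expanding the first-order condition proves part 1.

**Selection.** Let $w_{\cdot j}$ collect the weights of covariate $j$ in all gates. The chain rule gives
$$\partial_jf_\theta=\sum_vw_{vj}\frac{\partial f_\theta}{\partial b_v}.$$
The intercept derivatives are linearly independent at $\theta_0$. Hence $j\in A$ exactly when the true $w_{\cdot j}$ is nonzero. Moreover, with probability tending to one, on a fixed small neighbourhood of $\theta_0$,

$$c|w_{\cdot j}|\le\|\partial_jf_\theta\|_n\le C|w_{\cdot j}|. \tag{14}$$

The penalty in (6) is $O_p(\lambda_n)$ at $f$, and it is nonnegative and lower semicontinuous. The localization above therefore shows that $\tilde\theta$ exists and is consistent.

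The penalty terms with $j\in A$ are locally Lipschitz in $\theta$ with constant $O_p(\lambda_n)=o_p(n^{-1/2})$. The other terms are nonnegative and vanish at $\theta_0$. Comparing $\tilde\theta$ with $\theta_0$ gives
$$c|\tilde\theta-\theta_0|^2\le O_p(n^{-1/2})|\tilde\theta-\theta_0|,$$
so $\tilde\theta-\theta_0=O_p(n^{-1/2})$.

Put $\Delta=\sum_{j\notin A}|\tilde w_{\cdot j}|$, and set these weights to zero. This raises $L_n$ and the penalty terms with $j\in A$ by at most $O_p(n^{-1/2})\Delta$.

For $j\notin A$, part 1 and (14) give $\|\partial_j\hat f\|_n=O_p(n^{-1/2})$. So the remaining penalty falls by at least $K_n\Delta$, where $\sqrt nK_n\to\infty$ in probability because $n^{(1+\gamma)/2}\lambda_n\to\infty$. Optimality forces $\Delta=0$ with probability tending to one. Consistency keeps $\tilde w_{\cdot j}\ne0$ for $j\in A$, which proves part 2.

On this event, $\tilde\theta_A$ locally minimizes the restricted loss plus a function with Lipschitz constant $o_p(n^{-1/2})$. The gradient of the restricted loss at $\tilde\theta_A$ is therefore $o_p(n^{-1/2})$. The expansion used for part 1 proves part 3. ∎
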